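# A regression version of the Olkin and Rubin characterization of the Wishart distribution on homogeneous cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be independent random variables in an open homogeneous cone of rank $r$, with $X+Y$ not concentrated on an affine hyperplane. We prove that they are Wishart with a common scale parameter if and only if the $r$ diagonal entries of the Cholesky quotient of $X$ by $X+Y$ have constant conditional means and covariances given $X+Y$. No density, invariance or moment assumption is made. For real symmetric matrices, $2r$ scalar regressions on the Cholesky pivots suffice, and none of them can be omitted.

*Keywords:* homogeneous cone, Wishart distribution, Riesz distribution, constancy of regression, Cholesky decomposition.

## 1 Introduction

When a Gaussian model is subject to conditional independence or symmetry constraints, its precision matrix ranges over a convex cone, which is often homogeneous. Andersson and Wojnar [1] studied a family of Wishart distributions on every homogeneous cone. On symmetric cones these are known as Riesz distributions. If $X$ and $Y$ are independent Wishart variables with the same scale, and $U=X+Y=TT^*$ is the Cholesky decomposition of their sum, then the quotient $V=T^{-1}X(T^*)^{-1}$ is independent of $U$. We show that a small part of this independence already characterizes the family. If $U$ is not concentrated on an affine hyperplane, it is enough that the first two conditional moments of the diagonal of $V$ do not depend on $U$. This makes $r(r+3)/2$ scalar conditions, whatever the dimension of the cone.

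The subject starts with the characterization of the gamma distribution by Lukacs [16]. Olkin and Rubin [17] extended it to symmetric matrices, and Casalis and Letac [7] to symmetric cones, assuming that the law of the quotient is orthogonally invariant. Boutouria, Hassairi and Massam [6, Theorem 3.2] considered a class of homogeneous cones defined by posets, with one-dimensional off-diagonal blocks. They characterized the Wishart distributions of standard scale by three hypotheses: independence of $U$ and $V$, independence of the Cholesky entries of $X$ and of $Y$, and invariance of certain components of $V$. In another line of work, invariance is replaced by the existence of regular positive densities; see Bobecka and Wesołowski [3], Hassairi, Lajmi and Zine [9], Boutouria [5], and Kołodziejek [12], who needs only continuity on symmetric cones. The removal of both assumptions is raised as a problem in [12].

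Regression versions go back to Laha and Lukacs [13] in dimension one. For random vectors with componentwise quotients, see Wang [19] and Bobecka and Wesołowski [4]. The results closest to ours are those of Letac and Massam [14] and Letac and Wesołowski [15]. They assume $E(X\mid U)=aU$ and prescribe the regression of every quadratic form in $X$. This leads to Wishart distributions with one shape parameter on symmetric cones.

Our Theorem 3.1 holds on every homogeneous cone, for all scales and all shape parameters of the nonsingular family. Compared with [6], it discards the last two hypotheses and reduces the first to finitely many regressions. Compared with [14, 15], it involves only the diagonal of $V$ and imposes no relation between the regression constants. The regression functions of $X$ on $U$ are then in general not polynomial, so they do not directly give differential equations for Laplace transforms. We argue instead by induction on the rank, applying the induction hypothesis to exponential tilts of $(X,Y)$. We treat only the Cholesky quotient and, as in [6], only variables in the open cone.

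In §2 we collect the facts needed on homogeneous cones and Wishart distributions. In §3 we state and prove the characterizations and discuss their sharpness.

## 2 The Wishart distribution on homogeneous cones

We use the matrix realization of Ishi [10], as presented in [8, §3.1]. A star denotes transposition. Let $\nu_1,\dots,\nu_r$ be positive integers. For $j<i$, let $E_{ij}$ be a linear space of real $\nu_i\times\nu_j$ matrices, and assume that
$$E_{ij}E_{jk}\subset E_{ik},\qquad E_{ik}E_{jk}^*\subset E_{ij}\quad(k<j<i),\qquad aa^*\in\mathbb RI\quad(a\in E_{ij}).$$
Let $\mathcal H$ be the space of symmetric block matrices with diagonal blocks $x_{ii}I_{\nu_i}$, $x_{ii}\in\mathbb R$, and with $(i,j)$ block in $E_{ij}$ for $j<i$. Let $\mathcal P$ be the cone of its positive definite elements, and $e$ the identity matrix. Let $\mathcal T$ be the group of lower triangular block matrices of the same pattern with all $t_{ii}>0$.

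The group $\mathcal T$ acts on $\mathcal H$ by $A\mapsto TAT^*$, and the action is simply transitive on $\mathcal P$. Every homogeneous cone is linearly isomorphic to such a cone $\mathcal P$ [10]. Simply transitive triangular groups of automorphisms of a cone are conjugate [18], so this setting includes the cones and the division algorithm of [6].

**Example 2.1.** With $\nu_i=1$ and $E_{ij}=\mathbb R$ we get the real positive definite $r\times r$ matrices. With $E_{ij}=\{0\}$ we get the orthant $(0,\infty)^r$. With $r=2$, $\nu_1=n$, $\nu_2=1$ and $E_{21}=\mathbb R^n$ we get the Lorentz cone of dimension $n+2$.

Put $n_{ij}=\dim E_{ij}$, $n_{i\cdot}=\sum_{j<i}n_{ij}$, $n_{\cdot i}=\sum_{j>i}n_{ji}$ and $n_i=1+\frac12(n_{i\cdot}+n_{\cdot i})$. The *pivots* of $X=TT^*\in\mathcal P$ are the numbers $x_{[i]}=t_{ii}^2$. Let $\theta$ be a linear form which is positive on $\overline{\mathcal P}\setminus\{0\}$, and let $p_i>n_{i\cdot}/2$. The Wishart distribution $HW(p,\theta)$, with shape $p$ and scale $\theta$, has density on $\mathcal P$ proportional to
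$$e^{-\theta(X)}\prod_{i=1}^r x_{[i]}^{\,p_i-n_i}.\tag{1}$$
For $r=1$ and $\theta(x)=\lambda x$, this is the gamma distribution $\mathrm{Gam}(p,\lambda)$.

For $X,Y\in\mathcal P$ we always write
$$U=X+Y=TT^*\quad(T\in\mathcal T),\qquad V=T^{-1}X(T^*)^{-1}.$$
Then $x_{[i]}=u_{[i]}v_{[i]}$, $y_{[i]}=u_{[i]}(e-V)_{[i]}$ and $0<v_{ii}<1$. The two propositions of this section are standard.

**Proposition 2.1.** *If $X\sim HW(p,\theta)$ and $Y\sim HW(q,\theta)$ are independent, then $U\sim HW(p+q,\theta)$ and $V$ is independent of $U$. The law of $V$ has a density, depends only on $(p,q)$, and determines $(p,q)$. It is invariant under $V\mapsto DVD$ for every $D=\operatorname{diag}(\pm I_{\nu_i})$.*

**Proof.** The map $A\mapsto TAT^*$ has determinant $\prod u_{[i]}^{n_i}$. Hence the density of $(U,V)$ is the product of the density of $HW(p+q,\theta)$ and a multiple of
$$\prod_i v_{[i]}^{\,p_i-n_i}(e-V)_{[i]}^{\,q_i-n_i},\qquad V,\ e-V\in\mathcal P.$$
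This function is continuous, and its restriction to diagonal matrices determines $(p,q)$. Conjugation by $D$ preserves pivots. ∎

We now separate the last row. For $r\ge2$ write
$$X=\begin{pmatrix}X_0&x^*\\ x&x_{rr}I\end{pmatrix},\qquad X_0\in\mathcal H_0,\quad x\in W=E_{r1}\oplus\dots\oplus E_{r,r-1},$$
and similarly for $Y,U,V$. The subscript $0$ refers to the first $r-1$ indices, and $e$ also denotes the identity of $\mathcal H_0$. The space $W$ has dimension $n=n_{r\cdot}$, possibly zero. It carries the inner product defined by $(x|y)I=\frac12(xy^*+yx^*)$.

By the assumptions on the $E_{ij}$, the formula $\phi(A)x=xA$ defines a symmetric operator on $W$ for each $A\in\mathcal H_0$. It is positive definite when $A\in\mathcal P_0$. We have $X\in\mathcal P$ if and only if $X_0\in\mathcal P_0$ and the Schur complement
$$x_{[r]}=x_{rr}-(x|\phi(X_0)^{-1}x)\tag{2}$$
is positive.

Let $e_j\in\mathcal H_0$ have $j$th diagonal block $I$ and all other blocks zero. Then $\phi(e_j)$ is the orthogonal projection onto $E_{rj}$. For $T_0\in\mathcal T_0$, the operator $R:x\mapsto xT_0$ satisfies
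$$\phi(T_0AT_0^*)=R^*\phi(A)R.\tag{3}$$
In particular $\det\phi(X_0)=\prod_{j<r}x_{[j]}^{n_{rj}}$. Moreover, $R$ belongs to the algebra generated by $\phi(\mathcal H_0)$, because $T_0=\sum_{j\ge k}e_jAe_k$ for some $A\in\mathcal H_0$.

**Proposition 2.2.** *Let $b\in W$ and $\lambda>0$. Suppose that $X_0\sim HW((p_1,\dots,p_{r-1}),\theta_0)$, that $x$ given $X_0$ is $\mathcal N(\phi(X_0)b,\phi(X_0)/(2\lambda))$, and that $x_{[r]}\sim\mathrm{Gam}(p_r-n/2,\lambda)$ is independent of $(X_0,x)$. Then $X\sim HW(p,\theta)$, where*
$$\theta(X)=\theta_0(X_0)+\lambda\{x_{rr}-2(b|x)+(b|\phi(X_0)b)\}.$$
*Every Wishart distribution on $\mathcal P$ arises in this way.*

**Proof.** Multiply the three densities, and use the formula for $\det\phi(X_0)$ and the identity
$$x_{rr}-2(b|x)+(b|\phi(X_0)b)=x_{[r]}+\big(x-\phi(X_0)b\,\big|\,\phi(X_0)^{-1}(x-\phi(X_0)b)\big).\tag{4}$$
This gives (1). Conversely, $\theta$ determines $\lambda>0$, $b$ and $\theta_0$. Evaluating $\theta$ at $X_0=A$, $x=\phi(A)b$, $x_{rr}=(b|\phi(A)b)$ shows that $\theta_0$ is positive on $\overline{\mathcal P_0}\setminus\{0\}$. ∎

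Finally, we describe the quotient in these coordinates. The block $V_0$ is the quotient of $X_0$ by $U_0$. Put
$$\beta=\phi(U_0)^{-1}u,\qquad w=x-\phi(X_0)\beta=\phi(Y_0)\beta-y.$$
The last block row of $T^{-1}$ is $u_{[r]}^{-1/2}(-\beta,\ I)$. Therefore $Z=v_{rr}u_{[r]}$ and $Z'=(1-v_{rr})u_{[r]}$ satisfy
$$Z=x_{rr}-2(\beta|x)+(\beta|\phi(X_0)\beta),\tag{5}$$
$$Z=x_{[r]}+(w|\phi(X_0)^{-1}w),\qquad Z'=y_{[r]}+(w|\phi(Y_0)^{-1}w).\tag{6}$$

## 3 Main characterization results

**Theorem 3.1.** *Let $X$ and $Y$ be independent random variables in $\mathcal P$ such that $U$ is not concentrated on an affine hyperplane of $\mathcal H$. The following are equivalent.*

*(i) $X\sim HW(p,\theta)$ and $Y\sim HW(q,\theta)$ for some $p,q,\theta$.*

*(ii) $U$ and $V$ are independent.*

*(iii) The $r(r+3)/2$ random variables*
$$E(v_{ii}\mid U),\quad E(v_{ii}(1-v_{ii})\mid U)\quad(1\le i\le r),\qquad \operatorname{cov}(v_{ii},v_{jj}\mid U)\quad(1\le j<i\le r)$$
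*are almost surely constant.*

For real matrices, the number of conditions can be brought down to the number of shape parameters.

**Theorem 3.2.** *Let $X$ and $Y$ be independent real positive definite $r\times r$ random matrices such that $U$ is not concentrated on an affine hyperplane of the space of symmetric matrices. Then (i) holds if and only if there are constants $a_i,a_i',c$ such that*
$$E(x_{[i]}\mid U)=a_iu_{[i]}\quad(1\le i\le r),\qquad E(y_{[i]}\mid U)=a'_iu_{[i]}\quad(2\le i\le r),$$
$$E(x_{11}y_{11}\mid U)=c\,u_{11}^2.$$

No integrability is assumed, since these variables are bounded given $U$.

**Proposition 3.1.** *For every $r$, Theorem 3.2 becomes false if any one of its $2r$ conditions is omitted. On the orthant $(0,\infty)^r$, Theorem 3.1 becomes false if any one of the conditions in (iii) is omitted.*

The hypothesis on hyperplanes is necessary for (i). It cannot be dropped, as $X=Y=e$ shows; this pair must also be excluded in [6]. First moments of $V$ do not suffice on any cone, because $E(V\mid U)=e/2$ whenever $X$ and $Y$ have the same law. On the Lorentz cones, (iii) consists of five conditions in every dimension.

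The proofs rest on three lemmas. We shall use the following remark several times. Let $\xi$ be a positive random variable with Laplace transform $\mathcal L$. When its law is tilted by $e^{-s\xi}$, its mean is $h(s)=-(\log\mathcal L)'(s)$ and its variance is $-h'(s)$. If $h(s)=\rho/(s+\lambda)$ for all $s>0$, then $\rho,\lambda>0$, since $h$ is positive and integrable at $0$, and $\xi\sim\mathrm{Gam}(\rho,\lambda)$.

The first lemma is the classical case $r=1$ of both theorems [13].

**Lemma 3.1.** *Let $x,y$ be independent positive variables with $u=x+y$ nonconstant. If $E(x\mid u)=au$ and $E(xy\mid u)=cu^2$, then $x\sim\mathrm{Gam}(a\rho,\lambda)$ and $y\sim\mathrm{Gam}((1-a)\rho,\lambda)$ for some $\lambda>0$, where $\rho=c/(a(1-a)-c)$.*

**Proof.** Let $h$ be the tilted mean of $u$. The tilted means of $x$ and $y$ are $ah$ and $(1-a)h$, so $a(1-a)h^2=c(h^2-h')$. Since $c>0$ and $h'<0$, we get $(1/h)'=1/\rho>0$. The remark applies. ∎

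Now let $r\ge2$. In the next two lemmas, $X$ and $Y$ are independent and $U$ is not concentrated on an affine hyperplane. For $\tau\in W$ and $s>0$, let $\mathbb P_{\tau,s}$ have density proportional to
$$\exp\Big\{(\tau|u)-su_{rr}-\frac{(\tau|\phi(U_0)\tau)}{4s}\Big\}\tag{7}$$
with respect to the underlying probability $\mathbb P$. Write $\mathbb P_s=\mathbb P_{0,s}$.

By (4), the function (7) is at most $e^{-su_{[r]}}$. Its exponent is linear in $U$, so $X$ and $Y$ remain independent under $\mathbb P_{\tau,s}$. Null sets and conditional laws given $U$ are unchanged. Thus the regression hypotheses of either theorem pass to $\mathbb P_{\tau,s}$ with the same constants.

The passage from tilted marginal laws to conditional Laplace transforms in the next lemma is an idea from the theory of cuts in exponential families [2].

**Lemma 3.2.** *Suppose that under $\mathbb P$ and under every $\mathbb P_{\tau,s}$, the variables $X_0$ and $Y_0$ are Wishart with a common scale, and that their pair of shapes lies in a fixed finite set. Then the shapes, and hence the law of $V_0$, are the same under all these probabilities. Moreover,*
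$$\begin{aligned}E(e^{(\tau|x)-sx_{rr}}\mid X_0)&=e^{\Psi_{\tau,s}(X_0)+k_X(s)},\\ E(e^{(\tau|y)-sy_{rr}}\mid Y_0)&=e^{\Psi_{\tau,s}(Y_0)+k_Y(s)},\end{aligned}\tag{8}$$
*where $\Psi_{\tau,s}$ is a linear form on $\mathcal H_0$, and $\Psi,k_X,k_Y$ depend smoothly on the parameters.*

**Proof.** By dominated convergence, $\mathbb P_{\tau,s}$ is continuous in total variation on the connected set $W\times(0,\infty)$, and $\mathbb P_s\to\mathbb P$ as $s\to0$. The law of $V_0$ takes finitely many values, so it is constant. By Proposition 2.1, so are the shapes.

Let $F_X(A;\tau,s)$ be the first conditional expectation in (8), computed from a regular conditional law given $X_0=A$. The integrand is at most $e^{(\tau|\phi(A)\tau)/(4s)}$, so $F_X$ is finite and smooth in $(\tau,s)$. The law of $X_0$ under $\mathbb P_{\tau,s}$ has density proportional to
$$F_X(A;\tau,s)\,e^{-(\tau|\phi(A)\tau)/(4s)}$$
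with respect to its law under $\mathbb P$. By (1), the logarithm of this density is affine, and its linear part is the difference of the two scales. The same holds for $Y_0$. Thus $\log F_X$ and $\log F_Y$ agree almost everywhere with affine functions having the same linear part.

Choose one set of full measure in $\mathcal P_0$ on which this holds for a countable dense set of $(\tau,s)$. An affine function is determined linearly by its values at finitely many affinely independent points of that set. By continuity, the representation holds on the same set for all $(\tau,s)$, with smooth coefficients.

It remains to show that the constant terms do not depend on $\tau$. By (2), $|x|^2\le\|\phi(A)\|x_{rr}$ when $X_0=A$. Taking tilted conditional means gives
$$|\nabla_\tau\Psi(A)+\nabla_\tau k_X|^2\le\|\phi(A)\|\,(-\partial_s\Psi(A)-\partial_sk_X).$$
Letting $A\to0$ yields $\nabla_\tau k_X=0$. The same argument applies to $k_Y$. ∎

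In the situation of Lemma 3.2, we suppress $(\tau,s)$ and put
$$m=\nabla_\tau\Psi,\qquad C=\nabla^2_\tau\Psi,\qquad\ell=-\partial_s\Psi,\qquad f_X=-k_X',\qquad f_Y=-k_Y'.$$
The maps $m,C,\ell$ are linear on $\mathcal H_0$. Under $\mathbb P_{\tau,s}$ and given $(X_0,Y_0)$, the last rows of $X$ and $Y$ are independent. The vector $x$ has mean $m(X_0)$ and covariance $C(X_0)$, and $x_{rr}$ has mean $\ell(X_0)+f_X$. The corresponding formulas hold for $Y$.

For $A\in\mathcal P_0$, define
$$\alpha(A)=\ell(A)-(m(A)|\phi(A)^{-1}m(A)),\qquad\kappa(A)=\operatorname{tr}(\phi(A)^{-1}C(A)).$$
These functions are continuous and homogeneous, of degrees $1$ and $0$ respectively. By (2),
$$\begin{aligned}E_{\tau,s}(x_{[r]}\mid X_0,Y_0)&=\alpha(X_0)+f_X-\kappa(X_0),\\ E_{\tau,s}(y_{[r]}\mid X_0,Y_0)&=\alpha(Y_0)+f_Y-\kappa(Y_0),\\ E_{\tau,s}(u_{[r]}\mid X_0,Y_0)&=\alpha(U_0)+f_X+f_Y-\kappa(U_0).\end{aligned}\tag{9}$$
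We claim that
$$\alpha\ge0,\qquad0\le\kappa\le\min(f_X,f_Y),\qquad C(A)\text{ is positive definite for }A\in\mathcal P_0.\tag{10}$$
The inequalities follow from the positivity of covariances and pivots, by homogeneity. For the last assertion, let $z\in W\setminus\{0\}$. The linear form $A\mapsto(z|C(A)z)$ is nonnegative on the open cone $\mathcal P_0$. If it vanished at one point of $\mathcal P_0$, it would vanish identically. Then $(z|u-m(U_0))=0$ almost surely, and $U$ would lie on a hyperplane. In particular, $\kappa>0$ when $n>0$.

**Lemma 3.3.** *In the situation of Lemma 3.2, suppose that $\alpha=0$ for all $(\tau,s)$ and that $\kappa(e)$ does not depend on $\tau$. Then $x_{[r]}$ is independent of $(X_0,x)$, and $y_{[r]}$ is independent of $(Y_0,y)$. There are $b\in W$ and a positive definite operator $\Lambda$ commuting with $\phi(\mathcal H_0)$ such that*
$$x\mid X_0\sim\mathcal N\big(\phi(X_0)b,\tfrac12\phi(X_0)\Lambda^{-1}\big),\qquad y\mid Y_0\sim\mathcal N\big(\phi(Y_0)b,\tfrac12\phi(Y_0)\Lambda^{-1}\big).$$
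*Under $\mathbb P_s$ the same holds with another $b$ and with $\frac12\Lambda^{-1}$ replaced by $K_s=\frac12(\Lambda+sI)^{-1}$. The laws of the last pivots are then tilted by $e^{-sx_{[r]}}$ and $e^{-sy_{[r]}}$, and $\kappa=\operatorname{tr}K_s$.*

**Proof.** Let $A,B\in\mathcal P_0$ and $z=m(A)-\phi(A)\phi(A+B)^{-1}m(A+B)$. Completing squares gives
$$\alpha(A+B)-\alpha(A)-\alpha(B)=\big(z\,\big|\,(\phi(A)^{-1}+\phi(B)^{-1})z\big).$$
Hence $z=0$. Exchanging $A$ and $B$, we see that $\phi(A)^{-1}m(A)$ does not depend on $A$. Therefore $m(A)=\phi(A)m(e)$ and $C(A)=\phi(A)C(e)$. Since $C(A)$ is symmetric, $C(e)$ commutes with $\phi(A)$.

The function $\tau\mapsto\Psi_{\tau,s}(e)$ is convex and has constant Laplacian $\kappa(e)$. Its second derivatives are thus bounded and harmonic, hence constant by Liouville's theorem. So $C(e)$ depends only on $s$; call it $K_s$. Under $\mathbb P_s$, the law of $x$ given $X_0$ is then $\mathcal N(\phi(X_0)b_s,\phi(X_0)K_s)$, where $b_s$ is the value of $m(e)$ at $\tau=0$.

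Put $g(s)=f_X(s)-\operatorname{tr}K_s$. By (9), for all $\tau$,
$$E\big((x_{[r]}-g(s))e^{(\tau|x)-sx_{rr}}\mid X_0\big)=0.$$
By uniqueness of Laplace transforms in $\tau$, and by (2),
$$E\big((x_{[r]}-g(s))e^{-sx_{[r]}}\mid X_0,x\big)=0.$$
Almost surely this holds for all rational $s>0$, and so for all $s>0$. The conditional Laplace transform $\mathcal L$ of $x_{[r]}$ given $(X_0,x)$ thus solves $\mathcal L'=-g\mathcal L$ with $\mathcal L(0+)=1$. It is therefore nonrandom, which proves the independence.

Consequently, passing from $\mathbb P$ to $\mathbb P_s$ tilts the law of $x_{[r]}$ by $e^{-sx_{[r]}}$, and tilts the law of $x$ given $X_0=A$ by $e^{-s(x|\phi(A)^{-1}x)}$. Undoing the latter tilt at $s=1$, we find that under $\mathbb P$ the conditional density of $x$ is proportional to
$$\exp\{-(x|\Lambda\phi(A)^{-1}x)+(K_1^{-1}b_1|x)\},\qquad\Lambda=\tfrac12K_1^{-1}-I.$$
Integrability forces $\Lambda$ to be positive definite. This is the stated Gaussian law, with $b=\frac12\Lambda^{-1}K_1^{-1}b_1$. Tilting it again gives the formula for $K_s$. Both $b$ and $\Lambda$ depend only on $\Psi$, so they also serve for $Y$. ∎

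**Proof of Theorem 3.1.** Proposition 2.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Condition (iii) says that every polynomial of degree at most two in $v_{11},\dots,v_{rr}$ has constant regression on $U$.

We prove by induction on $r$ that (iii) implies (i), *with $(p,q)$ in a finite set that depends only on the cone and on the constants in (iii)*. The case $r=1$ is Lemma 3.1.

Let $r\ge2$. Under $\mathbb P$ and every $\mathbb P_{\tau,s}$, the pair $(X_0,Y_0)$ satisfies the hypotheses in rank $r-1$ with the same constants. So Lemma 3.2 applies. Under each of these probabilities, $V_0$ is independent of $U_0$ and has the same density.

Let $\mathcal V$ be the span of $1,v_{11},\dots,v_{r-1,r-1}$ in $L^2(\mathbb P)$. These variables are linearly independent, since $V_0$ has a density. Let
$$\mu=\mu_0+\sum_{j<r}\mu_jv_{jj}$$
be the orthogonal projection of $v_{rr}$ on $\mathcal V$, and put
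$$\gamma=\sum_{j=1}^{r-1}\mu_j,\qquad c=E[v_{rr}(1-v_{rr})]>0,\qquad\delta=E[(v_{rr}-\mu)^2]=E[\mu(1-\mu)]-c.$$
All these coefficients are determined by the constants in (iii). For $L\in\mathcal V$ we have $E(v_{rr}L\mid U)=E(\mu L)$. Multiplying by $u_{[r]}$ gives
$$E_{\tau,s}(ZL\mid U_0)=E(\mu L)\,E_{\tau,s}(u_{[r]}\mid U_0).\tag{11}$$

*Step 1: Lemma 3.3 applies.* By (5),
$$E_{\tau,s}(Z\mid X_0,Y_0)=f_X+J_{U_0}(X_0),$$
where, with $\Phi=\phi(A)$ and $\bar\beta=\Phi^{-1}m(A)$,
$$\begin{aligned}J_A(B)={}&\ell(B)-2(\bar\beta|m(B))+(\bar\beta|\phi(B)\bar\beta)\\&-2\operatorname{tr}(\Phi^{-1}C(B))+\operatorname{tr}(\phi(B)\Phi^{-1}C(A)\Phi^{-1}).\end{aligned}$$
This expression is linear in $B$, and $J_A(A)=\alpha(A)-\kappa(A)$.

Choose $L\in\mathcal V$ with $EL=0$ and $E(Lv_{jj})=1$ for all $j<r$. Then $E(\mu L)=\gamma$. By the sign symmetry in Proposition 2.1, the off-diagonal blocks of $E(LV_0)$ vanish, so $E(LV_0)=e$. Writing $U_0=T_0T_0^*$ and $X_0=T_0V_0T_0^*$, we obtain $E_{\tau,s}(LX_0\mid U_0)=U_0$. Hence (9) and (11) give
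$$\alpha(A)-\kappa(A)=\gamma\{\alpha(A)+f_X+f_Y-\kappa(A)\}$$
for almost every $A\in\mathcal P_0$, and so for every $A$. Separating the degrees of homogeneity,
$$(1-\gamma)\alpha=0,\qquad(1-\gamma)\kappa=-\gamma(f_X+f_Y).\tag{12}$$

Suppose that $\gamma=1$. By (10) and (12), $f_X=f_Y=\kappa=0$ for all $(\tau,s)$, and so $n=0$. Then $Z=x_{rr}$, $Z'=y_{rr}$, and $E(x_{rr}y_{rr}\mid U)=cu_{rr}^2$. Conditioning on $U_0=A=T_0T_0^*$ under $\mathbb P_s$ gives
$$E\big[\ell(T_0V_0T_0^*)\,\ell(T_0(e-V_0)T_0^*)\big]=c\{\ell(A)^2+\partial_s^2\Psi(A)\}.$$
The term $\partial_s^2\Psi(A)$ has degree one in $A$, while the others have degree two, so it vanishes. But this term is the conditional variance of $u_{rr}$. Thus $u_{rr}=\ell(U_0)$ almost surely, which is excluded.

Therefore $\gamma\ne1$. By (12), $\alpha=0$ and $\kappa$ does not depend on $\tau$, so Lemma 3.3 applies.

*Step 2: a scalar equation.* Work under $\mathbb P_s$, conditionally on $(X_0,Y_0)$. By Lemma 3.3, the variables $x_{[r]}$, $y_{[r]}$ and $w$ are independent. Since
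$$w=\phi(Y_0)\phi(U_0)^{-1}x-\phi(X_0)\phi(U_0)^{-1}y,$$
the vector $w$ is $\mathcal N(0,SK_s)$, where
$$S=\phi(X_0)\phi(U_0)^{-1}\phi(Y_0)=(\phi(X_0)^{-1}+\phi(Y_0)^{-1})^{-1}.$$
By (6), $u_{[r]}=x_{[r]}+y_{[r]}+(w|S^{-1}w)$. The last term has mean $\operatorname{tr}K_s$ and variance $2\operatorname{tr}K_s^2=-(\operatorname{tr}K_s)'$. So $u_{[r]}$ has mean
$$h(s)=f_X+f_Y-\operatorname{tr}K_s>0$$
and variance $-h'(s)$.

Put $\Pi=\phi(V_0)$. By (3),
$$\phi(X_0)^{-1}S=R^{-1}(I-\Pi)R,\qquad\phi(Y_0)^{-1}S=R^{-1}\Pi R.$$
The operator $K_s$ commutes with $R$, $\Pi$ and the projections $\phi(e_j)$, and $\phi(e_j)\Pi\phi(e_j)=v_{jj}\phi(e_j)$. The formulas for the moments of Gaussian quadratic forms, applied to (6), give
$$E_s(Z\mid X_0,Y_0)=f_X-\operatorname{tr}(\Pi K_s)=f_X-\sum_{j<r}v_{jj}\operatorname{tr}(\phi(e_j)K_s),$$
$$\operatorname{cov}_s(Z,Z'\mid X_0,Y_0)=2\operatorname{tr}(\Pi(I-\Pi)K_s^2).$$
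Thus $E_s(Z\mid X_0,Y_0)-h\mu$ belongs to $\mathcal V$. By (11) it is orthogonal to $\mathcal V$, so it is zero. Comparing coefficients,
$$f_X=\mu_0h,\qquad\operatorname{tr}K_s=-\gamma h.\tag{13}$$

By (iii), $E_s(ZZ')=cE_s(u_{[r]}^2)$. With $M=E[\Pi(I-\Pi)]$, this reads
$$E[\mu(1-\mu)]h^2+2\operatorname{tr}(MK_s^2)=c(h^2-h'),$$
that is,
$$\delta h^2=-ch'-2\operatorname{tr}(MK_s^2).\tag{14}$$

*Step 3: solution of the equation.* We show that $\delta>0$, and that $h(s)=\rho/(s+\lambda)$ and $\Lambda=\lambda I$ for some $\rho,\lambda>0$.

Suppose that $n=0$. Then the trace in (14) is absent, and $h'<0$ because $u_{[r]}=u_{rr}$ is not constant. So $\delta>0$ and $(1/h)'=\delta/c$, as required.

Suppose that $n>0$. Then $\gamma<0$ by (13). If $\delta=0$, then $(1-\mu)Z=\mu Z'$ almost surely. Given $(X_0,Y_0,x_{[r]},y_{[r]})$, the vector $w$ has a positive density. By (6) and continuity, the identity therefore also holds at $w=0$, which gives $\mu=x_{[r]}/(x_{[r]}+y_{[r]})$. The left side is a function of $V_0$ and the right side is independent of $V_0$. So $\mu$ is constant and $\gamma=0$, a contradiction. Hence $\delta>0$.

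Let $\lambda_1<\dots<\lambda_k$ be the distinct eigenvalues of $\Lambda$. By (13), $h=\sum_ld_l/(s+\lambda_l)$ with all $d_l>0$, so (14) is an identity between rational functions. Its right side is a linear combination of the functions $(s+\lambda_l)^{-2}$, and all its residues vanish. The residue of its left side at $-\lambda_1$ is
$$2\delta d_1\sum_{l>1}\frac{d_l}{\lambda_l-\lambda_1}.$$
This vanishes only if $k=1$, which proves the claim.

*Step 4: conclusion.* By (9) and (13),
$$E_s(x_{[r]})=\frac{\mu_0\rho-n/2}{s+\lambda},\qquad E_s(y_{[r]})=\frac{(1-\mu_0)\rho}{s+\lambda}.$$
Both pivots are therefore gamma with parameter $\lambda$. By Lemma 3.3 and Proposition 2.2, $X$ and $Y$ are Wishart with the same scale, and
$$p_r=\mu_0\rho,\qquad q_r=(1-\mu_0)\rho+n/2.$$
Finally, (14) becomes
$$\delta\rho^2-c\rho+\tfrac12\operatorname{tr}M=0.$$
Here $\delta>0$, and $M$ depends only on the shapes of $X_0$ and $Y_0$. Each pair of such shapes thus allows at most two values of $(p_r,q_r)$. This completes the induction. ∎

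**Proof of Theorem 3.2.** Necessity follows from Proposition 2.1, since $x_{[i]}/u_{[i]}$ and $y_{[i]}/u_{[i]}$ are functions of $V$. Conversely, we show by induction that the conditions imply (i), with shapes determined by the constants. The case $r=1$ is Lemma 3.1. For $r\ge2$, Lemma 3.2 applies as before.

Identify $W$ with the space of columns $\mathbb R^{r-1}$, so that $\phi(A)=A$. The inequality $\alpha\ge0$ gives
$$m(A)m(A)^*\le\ell(A)A$$
for positive definite $A$, and by continuity for $A=zz^*$. So $m(zz^*)$ is a multiple of $z$. Its coordinates are quadratic forms $m_i$ in $z$ with $z_jm_i=z_im_j$. Hence $z_1$ divides $m_1$, which is also true when $r=2$, and $m(zz^*)=z\,(z|b)$ for a vector $b$ depending only on $(\tau,s)$.

By linearity, $m(A)=Ab$ for all $A$. Consequently $\alpha(A)=\ell(A)-(b|Ab)$ is linear in $A$. Also $C(A)=AC(e)$, so that $\kappa=\operatorname{tr}C(e)>0$ does not depend on $A$.

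Put $a''=1-a_r-a_r'$. By hypothesis, $E(u_{[r]}-x_{[r]}-y_{[r]}\mid U)=a''u_{[r]}$. By (9), for all $A\in\mathcal P_0$,
$$\kappa=a''\{\alpha(A)+f_X+f_Y-\kappa\}.$$
It follows that $a''>0$, that $\alpha=0$, and that $\kappa=a''(f_X+f_Y)/(1+a'')$ does not depend on $\tau$. So Lemma 3.3 applies. The operator $\Lambda$ commutes with all symmetric matrices, hence $\Lambda=\lambda I$. Then
$$E_s(u_{[r]})=\frac{\kappa}{a''}=\frac{\rho}{s+\lambda},\qquad\rho=\frac{r-1}{2a''}.$$
The two regressions of index $r$ now give $x_{[r]}\sim\mathrm{Gam}(a_r\rho,\lambda)$ and $y_{[r]}\sim\mathrm{Gam}(a'_r\rho,\lambda)$. Proposition 2.2 concludes the proof. ∎

**Proof of Proposition 3.1.** In all the examples below, $U$ has a density.

*Rank one.* If $x$ and $y$ are independent with the same non-gamma density, the linear condition holds.

We next construct a non-gamma pair with $E(xy\mid u)=u^2/6$. In terms of the tilted means $f,g$ of $x,y$ and their sum $h$, this condition is $fg=(h^2-h')/6$. Take
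$$h(s)=\frac3{1+s}+\frac{\varepsilon}{2+s},\qquad\zeta=\frac1{2+s},\qquad t=1-\zeta.$$
Then $(1+s)f$ and $(1+s)g$ must be the roots of
$$\omega^2-(3+\varepsilon t)\omega+\tfrac16\{(3+\varepsilon t)^2+3+\varepsilon t^2\}=0.$$
For small $\varepsilon>0$, these roots are holomorphic in $\zeta$ on $|\zeta|\le2$, and uniformly within $O(\varepsilon)$ of $1$ and $2$. By Cauchy's estimates, each has an expansion $\sum_k\omega_k\zeta^k$ with real coefficients and $\omega_0>\sum_{k\ge1}|\omega_k|$.

The function $\zeta^k/(1+s)$ is the Laplace transform of $e^{-x}G_k(x)$, where $G_k$ is the distribution function of $\mathrm{Gam}(k,1)$ and $G_0=1$. So each of $f,g$ is the Laplace transform of a function $\psi$ lying between two positive multiples of $e^{-x}$. It is then the tilted mean of the infinitely divisible law with no drift and Lévy measure $\psi(x)\,dx/x$. This law is carried by $(0,\infty)$, because its Lévy measure is infinite. The resulting sum $u$ has law $\mathrm{Gam}(3,1)*\mathrm{Gam}(\varepsilon,2)$, which is not gamma.

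*Real matrices.* Build $X$ and $Y$ row by row as in Proposition 2.2, with $b=0$ and $\lambda=1$, but with arbitrary densities for the pivots. At step $i\ge2$, given the preceding blocks $(X_0,Y_0)$, the Gaussian vectors $w$ and $u$ are uncorrelated. Hence
$$u_{[i]}=x_{[i]}+y_{[i]}+z_i,\qquad z_i=(w|S^{-1}w)\sim\mathrm{Gam}((i-1)/2,1),$$
where the three summands are independent of one another and of $(X_0,Y_0,u)$. The conditional law of each new row of $U$ given $(X_0,Y_0)$ depends only on $U_0$. So the regressions of index $i$ on $U$ coincide with the regressions on $u_{[i]}$. They have the required form whenever $x_{[i]}$ and $y_{[i]}$ are gamma with $\lambda=1$.

Take such gamma pivots at all indices except one, say $k$. If $k=1$, use one of the two rank one examples. If $k\ge2$, take $y_{[k]}$ non-gamma and $x_{[k]}$ distributed as $y_{[k]}+z_k$. Then $E(x_{[k]}\mid U)=u_{[k]}/2$, so every condition holds except the one on $y_{[k]}$. Exchanging $X$ and $Y$ handles the condition on $x_{[k]}$. None of these pairs satisfies (i), by Proposition 2.2.

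*The orthant.* Take independent coordinates, so that all conditional covariances vanish. Use gamma pairs in all coordinates but one, and a rank one example in the remaining coordinate. This shows that no condition of the first two kinds in (iii) can be omitted.

For the covariance of index $(i,j)$, we use Kibble's bivariate gamma law [11]. Let $\tilde X,\tilde Y$ be independent ordinary $2\times2$ Wishart matrices with a common nondiagonal scale. Use their diagonal entries as coordinates $i$ and $j$, and independent gamma pairs elsewhere. By Proposition 2.1, applied with both orderings of the two indices, each of $v_{ii}$ and $v_{jj}$ is independent of $\tilde X+\tilde Y$. Thus all the other conditions of (iii) hold. But $x_{ii}$ and $x_{jj}$ are correlated, whereas a Wishart variable on the orthant has independent coordinates. ∎

## References

[1] S. A. Andersson and G. G. Wojnar, Wishart distributions on homogeneous cones, *J. Theoret. Probab.* 17 (2004), 781–818.

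[2] O. E. Barndorff-Nielsen and A. E. Koudou, Cuts in natural exponential families, *Theory Probab. Appl.* 40 (1995).

[3] K. Bobecka and J. Wesołowski, The Lukacs–Olkin–Rubin theorem without invariance of the "quotient", *Studia Math.* 152 (2002), 147–160.

[4] K. Bobecka and J. Wesołowski, Multivariate Lukacs theorem, *J. Multivariate Anal.* 91 (2004).

[5] I. Boutouria, Characterization of the Wishart distribution on homogeneous cones in the Bobecka and Wesołowski way, *Comm. Statist. Theory Methods* 38 (2009).

[6] I. Boutouria, A. Hassairi and H. Massam, Extension of the Olkin and Rubin characterization to the Wishart distribution on homogeneous cones, arXiv:1002.1451.

[7] M. Casalis and G. Letac, The Lukacs–Olkin–Rubin characterization of Wishart distributions on symmetric cones, *Ann. Statist.* 24 (1996), 763–786.

[8] P. Graczyk, H. Ishi and B. Kołodziejek, Wishart laws and variance function on homogeneous cones, arXiv:1802.02352.

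[9] A. Hassairi, S. Lajmi and R. Zine, A characterization of the Riesz probability distribution, *J. Theoret. Probab.* 21 (2008), 773–790.

[10] H. Ishi, On symplectic representations of normal $j$-algebras and their application to Xu's realizations of Siegel domains, *Differential Geom. Appl.* 24 (2006).

[11] W. F. Kibble, A two-variate gamma type distribution, *Sankhyā* 5 (1941).

[12] B. Kołodziejek, The Lukacs–Olkin–Rubin theorem on symmetric cones without invariance of the "quotient", *J. Theoret. Probab.* 29 (2016); arXiv:1403.0236.

[13] R. G. Laha and E. Lukacs, On a problem connected with quadratic regression, *Biometrika* 47 (1960).

[14] G. Letac and H. Massam, Quadratic and inverse regressions for Wishart distributions, *Ann. Statist.* 26 (1998), 573–595.

[15] G. Letac and J. Wesołowski, Why Jordan algebras are natural in statistics: quadratic regression implies Wishart distributions, *Bull. Soc. Math. France* 139 (2011); arXiv:1004.3148.

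[16] E. Lukacs, A characterization of the gamma distribution, *Ann. Math. Statist.* 26 (1955), 319–324.

[17] I. Olkin and H. Rubin, A characterization of the Wishart distribution, *Ann. Math. Statist.* 33 (1962), 1272–1280.

[18] E. B. Vinberg, The theory of convex homogeneous cones, *Trans. Moscow Math. Soc.* 12 (1963).

[19] Y. H. Wang, Extensions of Lukacs' characterization of the gamma distribution, in *Analytic Methods in Probability Theory*, Lecture Notes in Math. 861, Springer, 1981.
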